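\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\ee}{\mathrm e}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}
\renewcommand{\hat}[1]{\widehat{#1}}
\DeclareMathOperator{\scope}{scope}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Optimal value functions are nearly factored]{Optimal Value Functions of Factored MDPs\\ Are Nearly Factored}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algorithms for factored Markov decision processes (fMDPs) approximate the optimal value function by a sum of local-scope functions, and their guarantees are useful only if a good approximation of this form exists. We prove that one always exists, in max-norm, with scopes that do not grow with the number of state variables. We also determine how large the scopes must be. For relative accuracy $\epsilon$, the answer is a discounted volume of the dependency graph multiplied by $\ln|A|/((1-\gamma)\epsilon^2)$. This size is sufficient up to logarithms, and we prove an almost matching lower bound for every family of graphs closed under disjoint unions. On a $d$-dimensional grid it is $\ln|A|/((1-\gamma)^{d+1}\epsilon^2)$. The approximation is computed by value iteration on randomly sampled factors. The method builds its own basis, uses neither projections nor linear programming, and for fixed parameters runs in time linear in the number of variables. For noisy or dense dependencies we find a threshold: the required scope is bounded, polynomial or exponential in the horizon according as a variable consults fewer than one, one, or more than one parent on average.
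\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (fMDP) describes a control problem with many state variables by small tables \cite{Boutilier00}. Its optimal value function $V^*$ does not inherit this structure \cite{Koller99}, for two reasons. Influence spreads along the dependency graph as time passes. Moreover, a single maximization over actions ties all the variables together, even those that never interact in the dynamics.

Koller and Parr \cite{Koller99} suggested that a value function may nevertheless be \emph{close} to a sum of functions of a few variables each. Much of the later work rests on this suggestion. The error bounds for approximate linear programming \cite{Farias03,Guestrin03} involve the distance of $V^*$ from the span of a given basis. The factored value iteration of Szita and L{\H o}rincz \cite{Szita08} has an error bound proportional to the projection error of $V^*$. The learning algorithm of Deng, Devic and Juba \cite{Deng22} assumes that the distance is zero. These results leave open whether a good local basis exists, how large its scopes have to be, and how it can be found.

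In this paper we answer the three questions. Let $b_t$ be the largest number of variables that can affect one reward term within $t$ steps. The scope size needed for max-norm error $\epsilon V_{\max}$ is essentially
\begin{equation}\label{e:headline}
  \Bigl(\max_{t:\,\gamma^t\ge\epsilon}\gamma^{2t}b_t\Bigr)\cdot\frac{\ln|A|}{(1-\gamma)\,\epsilon^2}.
\end{equation}
The first factor is the cost of the dynamics, and the second is the cost of all the nested maximizations together. The number of variables, their domain sizes and the treewidth do not appear. Like \cite{Szita08}, we combine value iteration with random sampling, but we sample factors of the model where they sample states. The lower bound is obtained from the theory of approximate degree of Boolean functions.

Section~\ref{s:prelim} fixes the notation and shows that a non-expansive projection chosen in advance cannot give such a guarantee. Section~\ref{s:main} contains the algorithm, the two bounds and the threshold for noisy dependencies. Earlier work is discussed in Section~\ref{s:related}, and Section~\ref{s:conc} concludes. The longer proofs are in the Appendix.

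\section{Value Function Approximation in Factored MDPs}\label{s:prelim}

\subsection{Factored Markov decision processes}

The state space is $\bX=X_1\times\dots\times X_m$ with $|X_i|\le n$. The action set $A$ is finite with $|A|\ge2$, and the discount factor is $\gamma\in(0,1)$. We write $\bx[Z]$ for the restriction of $\bx$ to an index set $Z$. Transitions and rewards have the form
\[
  P(\by\mid\bx,a)=\prod_{i=1}^m P_i(\by[i]\mid\bx[\Gamma_i],a),\qquad
  R(\bx,a)=\sum_{j=1}^J R_j(\bx[Z_j],a).
\]
We assume that $i\in\Gamma_i$ and $Z_j\neq\emptyset$. If each action has its own parent sets, $\Gamma_i$ is their union. The sets $\Gamma_i$ and $Z_j$ form the \emph{structure} of the fMDP. Let
\[
  z:=\max_j|Z_j|,\qquad \tau:=\frac1{1-\gamma},\qquad
  R_{\max}:=\sum_j\maxnorm{R_j},\qquad V_{\max}:=\tau R_{\max}.
\]
We call $\tau$ the horizon and assume $R_{\max}>0$. The optimal value function $V^*$ is the fixed point of the Bellman operator
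\[
  (\mathcal TV)(\bx):=\max_a\bigl[R(\bx,a)+\gamma(P^aV)(\bx)\bigr],
\]
where $(P^aV)(\bx):=\sum_{\by}P(\by\mid\bx,a)V(\by)$. This operator is a $\gamma$-contraction in max-norm, and $\maxnorm{V^*}\le V_{\max}$.

\subsection{Factored value functions}

\begin{definition}
Let $\mathcal F_s$ be the linear span of all functions that depend on at most $s$ variables. For a function $V$ and $\eta>0$, $\scope(V,\eta)$ is the least $s$ such that $\maxnorm{V-\tilde V}\le\eta$ for some $\tilde V\in\mathcal F_s$.
\end{definition}

The number of summands is unrestricted, so a lower bound on $\scope(V^*,\eta)$ applies to every local basis and every algorithm. For two-valued variables, $\mathcal F_s$ consists of the polynomials of degree at most $s$, and $\scope$ is known as the approximate degree.

\subsection{The limits of non-expansive projections}

Approximate value iteration applies $\Pi\mathcal T$ repeatedly, where $\Pi$ maps into the span of the basis. It converges if $\Pi$ is a max-norm non-expansion \cite{Gordon95,Szita08}. In \cite{Szita08}, $\Pi$ is computed from the basis alone. Such a projection can be inaccurate even when $V^*\in\mathcal F_1$.

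For $c\in\bX=\{\pm1\}^m$, let $\mathcal M_c$ be the fMDP whose state never changes and whose reward is $(1-\gamma)\langle c,\bx\rangle/m$. It has $V_{\max}=1$ and $V_c^*(\bx)=\langle c,\bx\rangle/m$.

\begin{lemma}\label{l:proj}
Let $\Pi$ be a max-norm non-expansion, linear or not, with values in a $K$-dimensional space. If for every $\mathcal M_c$ the fixed point of $\Pi\mathcal T$ is within $1/6$ of $V_c^*$, then $K\ge\frac12\ee^{m/32}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, greedy selection gives a set $C\subseteq\bX$ with $|C|\ge\frac12\ee^{m/32}$ and $|\langle c,c'\rangle|\le m/4$ for distinct $c,c'\in C$. Change the signs of an arbitrary subset of these vectors, and call the resulting set $C'$. The functions $V_c^*$, $c\in C'$, are at mutual distance at most $5/4$. Hence the mean $W$ of their pointwise maximum and minimum is within $5/8$ of each of them.

Let $V_c$ be the fixed point for $\mathcal M_c$. Then $\maxnorm{\mathcal TV_c-V_c^*}\le1/6$, so for $c\in C'$,
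\[
  \maxnorm{\Pi W-V_c^*}\le\maxnorm{W-\mathcal TV_c}+\maxnorm{V_c-V_c^*}\le\tfrac58+\tfrac16+\tfrac16<1 .
\]
Thus $\Pi W$ is positive at $c$ and negative at $-c$. The range of $\Pi$ therefore realizes every sign pattern on $C$, which requires $K\ge|C|$.
\end{proof}

\section{Value Iteration on Sampled Factors}\label{s:main}

\subsection{Sampling the model}

We shall replace the fMDP by a random model that involves only a few variables, and solve this model exactly. The danger is that the maximization exploits the sampling error, and there are far too many policies for a union bound. However, once the noise of the transitions is fixed, any policy produces one of only $|A|^T$ action sequences in $T$ steps.

A random variable $Y$ is \emph{$\sigma$-subgaussian} if $\E\,\ee^{\lambda Y}\le\ee^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use three standard facts \cite{Boucheron13}.
\begin{itemize}
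\item[(S1)] A centered function of independent variables, which changes by at most $d_i$ when the $i$th variable is changed, is subgaussian with $\sigma^2=\frac14\sum_id_i^2$.
\item[(S2)] A sum of $\sigma_t$-subgaussian variables, independent or not, is $(\sum_t\sigma_t)$-subgaussian.
\item[(S3)] If $Y_1,\dots,Y_M$ are $\sigma$-subgaussian, then $\E\max_i|Y_i|\le\sigma\sqrt{2\ln(2M)}$.
\end{itemize}

Let $(\hat R_t,\hat P_t)$, $0\le t<T$, be random reward and transition functions. Starting from the same deterministic function $V_T=\hat V_T$, define
\begin{gather}
  V_t:=\mathcal TV_{t+1},\qquad
  \hat V_t:=\max_a\bigl[\hat R_t(\cdot,a)+\gamma\hat P_t^a\hat V_{t+1}\bigr],\label{e:rec}\\
  \xi_t(\bx,a):=(\hat R_t-R)(\bx,a)+\gamma\bigl((\hat P_t^a-P^a)V_{t+1}\bigr)(\bx).\notag
\end{gather}

\begin{lemma}\label{l:sampling}
Suppose that $\gamma^t\xi_t(\bx,a)$ is $\sigma_t$-subgaussian for all $t$, $\bx$ and $a$, and that either
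\begin{itemize}
\item[(i)] $\hat P_t=P$ for all $t$, and $\sigma=\sum_t\sigma_t$; or
\item[(ii)] the $T$ pairs $(\hat R_t,\hat P_t)$ are independent, and $\sigma^2=\sum_t\sigma_t^2$.
\end{itemize}
Then $\E|\hat V_0(\bx)-V_0(\bx)|\le2\sigma\sqrt{T\ln|A|}$ for every $\bx$.
\end{lemma}

\begin{proof}
We have $V_t=\max_a[\hat R_t-\xi_t+\gamma\hat P_t^aV_{t+1}]$. So $V_0$ and $\hat V_0$ are the optimal values of two $T$-step problems that share the transitions $\hat P_t$ and whose rewards differ by $\xi_t$.

Generate the $t$th transition from $\hat P_t$ and a uniform number $\omega_t\in[0,1]$, with the $\omega_t$ independent of each other and of the random model. For a word $\alpha=(a_0,\dots,a_{T-1})\in A^T$, let $\bx_0=\bx,\bx_1,\dots$ be the resulting trajectory and put $Y(\omega,\alpha):=\sum_t\gamma^t\xi_t(\bx_t,a_t)$. For each $\omega$, the actions of any policy form some word $\alpha$. Therefore
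\[
  |\hat V_0(\bx)-V_0(\bx)|\le\E_\omega\max_{\alpha\in A^T}|Y(\omega,\alpha)| .
\]
Now fix $\omega$ and $\alpha$, and regard $Y$ as a function of the random model. In case (i) the trajectory is deterministic, so $Y$ is $\sigma$-subgaussian by (S2). In case (ii) the state $\bx_t$ is determined by the pairs with index below $t$, and these are independent of $\xi_t$. Successive conditioning shows that $Y$ is again $\sigma$-subgaussian. Exchange the two expectations, apply (S3), and use $2\ln(2|A|^T)\le4T\ln|A|$.
\end{proof}

\subsection{The algorithm}

For an index set $S$ let $\Gamma(S):=\bigcup_{i\in S}\Gamma_i\supseteq S$, and let $\Gamma^t$ be the $t$-fold iterate. The quantities in \eqref{e:headline} are
\[
  b_t:=\max_j|\Gamma^t(Z_j)|,\qquad
  \beta(\epsilon):=\max_{t\ge0:\ \gamma^t\ge\epsilon}\gamma^{2t}b_t,\qquad
  \Xi:=\frac{\tau\ln|A|}{\epsilon^2}.
\]
We call $\beta$ the \emph{discounted volume} of the structure. Given $\epsilon\in(0,\frac12]$ and a failure probability $\zeta\in(0,1)$, let $T$ be the least integer with $\gamma^T\le\epsilon/3$, and put
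\[
  L:=T/\tau,\qquad N_t:=\lceil36L^3\,\Xi\,\gamma^{2t}\rceil,\qquad
  K:=\Bigl\lceil\frac{18}{\epsilon^2}\ln\frac{2n^m}{\zeta}\Bigr\rceil .
\]
Algorithm~\ref{alg} draws a bundle of reward terms and keeps fewer of them at later times. The optimal value function of one bundle is one basis function, and all weights are equal.

\begin{algorithm}[ht]
\caption{Value iteration on sampled factors.}\label{alg}
\begin{algorithmic}
\STATE $p_j:=\maxnorm{R_j}/R_{\max}$ for $j=1,\dots,J$
\FOR{$k=1,\dots,K$}
  \STATE draw $j_1,\dots,j_{N_0}$ independently from $p$
  \STATE $S_T:=\emptyset$, \ $\hat V_T:=0$
  \FOR{$t=T-1,\dots,0$}
    \STATE $\hat R_t:=\frac1{N_t}\sum_{l\le N_t}R_{j_l}/p_{j_l}$
    \STATE $S_t:=\Gamma(S_{t+1})\cup\bigcup_{l\le N_t}Z_{j_l}$
    \STATE $\hat V_t:=\max_a\bigl[\hat R_t(\cdot,a)+\gamma P^a\hat V_{t+1}\bigr]$, stored as a table over $\bx[S_t]$
  \ENDFOR
  \STATE $h_k:=\hat V_0$
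\ENDFOR
\RETURN $\tilde V:=\frac1K\sum_kh_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
For every fMDP, each function $h_k$ in Algorithm~\ref{alg} depends on at most
\[
  s=O\bigl(\beta(\epsilon/3)\;\Xi\,\ln^4\Xi\bigr)
\]
variables, where the implied constant is absolute. With probability at least $1-\zeta$,
\[
  \maxnorm{\tilde V-V^*}\le\epsilon V_{\max}.
\]
In particular, $\scope(V^*,\epsilon V_{\max})\le s$. After reading the input, the algorithm uses $O(KT|A|\,s\,n^{2s})$ random draws, table look-ups and arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{a:upper}. The number of variables enters only through $K$, which is linear in $m$. The greedy policy with respect to $\tilde V$ can be evaluated term by term, and by the usual bound \cite{Bertsekas96} it loses at most $2\gamma\tau\epsilon V_{\max}$ in every state.

\subsection{The scopes cannot be much smaller}

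The next theorem shows that the product of the two factors in \eqref{e:headline} is needed, whatever the dependency graph is. Note that taking disjoint copies of a structure leaves $b_t$ and $\beta$ unchanged.

\begin{theorem}\label{t:lower}
For every $\delta\in(0,1)$ there is a $c>0$ such that the following holds for every structure, every $\gamma\in(0,1)$ and every $|A|\ge2$.
\begin{itemize}
\item[(a)] If $|A|^{-c\tau}\le\epsilon\le c$, then some deterministic fMDP on disjoint copies of the structure has
\[
  \scope(V^*,\epsilon V_{\max})\ge c\;\beta(\epsilon/c)\;\Xi^{1-\delta}.
\]
\item[(b)] If $0<\epsilon<\gamma^t$, then some deterministic fMDP on the structure itself has $\scope(V^*,\epsilon V_{\max})\ge b_t$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{a:core} and~\ref{a:lower}. The lower limit on $\epsilon$ in (a) excludes only accuracies that are exponentially small in the horizon. In the hard instances one variable per copy has a large domain, and the others are binary. We list three special cases with $z=1$. In the first two, ``essentially'' means up to a factor $\Xi^\delta$ and constants, in the range of part (a).

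\textbf{Independent components.} If $\Gamma_i=\{i\}$, then $\beta=1$. The components interact only through the common action, and the required scope is essentially $\tau\ln|A|/\epsilon^2$.

\textbf{Rings and grids.} On large $d$-dimensional grids with nearest-neighbor parents, $b_t=\Theta((t+1)^d)$. Hence $\beta(\epsilon)=\Theta(\tau^d)$ for $\epsilon\le1/\ee$, with constants depending on $d$. Disjoint copies of a grid fit into a larger grid. For small $\epsilon$ the required scope is therefore essentially $\tau^{d+1}\ln|A|/\epsilon^2$.

\textbf{Bounded in-degree.} Let each variable have at most $\Delta\ge2$ parents other than itself, and put $\theta:=\ln\Delta/\ln(1/\gamma)$. Then $b_t\le2\Delta^t$, and $b_t\ge\Delta^t$ on trees. For fixed $\gamma$, $\Delta$ and $A$, scope $\epsilon^{-\max(2,\theta)-o(1)}$ suffices as $\epsilon\to0$. By part (b) this exponent is exact whenever $\theta\ge2$, and so for all $\gamma\ge1/\sqrt2$.

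\subsection{Noisy and dense dependencies}

The discounted volume counts every parent, however weak its effect is. We can do better by sampling the transition factors as well. Write each factor as a mixture
\[
  P_i(\,\cdot\mid\bx,a)=\sum_e q_{i,e}\,P_{i,e}(\,\cdot\mid\bx[\Gamma_{i,e}],a),
\]
where the probabilities $q_{i,e}$ do not depend on $\bx$ or $a$. The set $\Gamma_{i,e}$ may be empty and need not contain $i$. We say that the fMDP has \emph{branching number at most $\kappa$} if it has such a representation with $\sum_eq_{i,e}|\Gamma_{i,e}|\le\kappa$ for all $i$. No bound is placed on the total number of parents.

For example, if each variable is updated from one randomly chosen neighbor in an arbitrary network, we can take $\kappa=1$. If it is updated from its own value and, with probability $\lambda$, also from a random neighbor, we can take $\kappa=1+\lambda$.

\begin{theorem}\label{t:noisy}
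Let $\epsilon\in(0,\frac12]$, and consider fMDPs with branching number at most $\kappa$.
\begin{itemize}
\item[(a)] If $\kappa<1$, then for every $\gamma$,
\[
  \scope\Bigl(V^*,\frac{\epsilon R_{\max}}{1-\kappa}\Bigr)
  =O\Bigl(\frac{z^2\ln|A|}{(1-\kappa)^2\epsilon^2}\,\ln^2\frac{16z}\epsilon\Bigr).
\]
\item[(b)] If $\kappa\ge1$, then with $T=\lceil\tau\ln(8/\epsilon)\rceil$,
\[
  \scope(V^*,\epsilon V_{\max})
  =O\Bigl(\kappa^{2T}\,\frac{z^2\tau^2\ln|A|}{\epsilon^2}\,\ln^4\frac8\epsilon\Bigr).
\]
\item[(c)] If $\kappa=1+\lambda$ with $0<\lambda\le1$, then for every $\gamma$ some such fMDP with binary variables and $z=1$ has
\[
  \scope(V^*,V_{\max}/20)^2\ge(1+\lambda/2)^{\tau-2}/48 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{a:noisy}. To see the threshold, fix $z$, $A$, $\delta$ and a small enough $\epsilon$, and let the horizon grow. For $\kappa<1$ a bounded scope suffices, even for an error that does not grow with $\tau$. For $\kappa=1$ the worst-case scope lies between $\Omega(\tau^{1-\delta})$ and $O(\tau^2)$, where the lower bound is the case of independent components above. For $\kappa>1$ it is $\ee^{\Theta(\tau)}$. Throughout the window $\kappa\le1+O(1/\tau)$, the scope is polynomial in $\tau$ and $1/\epsilon$ on every network.

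\section{Related work}\label{s:related}

\subsection{Representing value functions}

Factored value functions were proposed by Koller and Parr \cite{Koller99} and developed into planning algorithms by Guestrin et al.\ \cite{Guestrin03}. On the negative side, Allender et al.\ \cite{Allender02} give fMDPs whose value functions have no succinct representation under a complexity assumption. Zhu, Huang and Russell \cite{Zhu24} prove lower bounds against constant-depth circuits. In these constructions the horizon grows with the instance. Our results are consistent with them and identify the horizon, through $\beta$ and $\Xi$, as the source of the difficulty.

Earlier positive results concern a fixed policy or a special model. Qu, Wierman and Li \cite{Qu20} show that the values of local policies in networked systems decay exponentially with distance. Chen and Peng \cite{Chen25} bound the error of decomposing the value of a given policy into single-agent terms. Singh and Cohn \cite{Singh97} bound the optimal value of a composite task from above by the sum of the optimal values of its parts. Algorithm~\ref{alg} can be viewed as their bound applied to random bundles of parts, and Theorem~\ref{t:upper} says how large the bundles must be for it to become accurate.

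\subsection{Sampling}

The closest work is that of Anand and Qu \cite{Anand24}. They solve a subsystem of $k$ sampled agents and obtain an optimality gap of order $1/\sqrt k$, up to logarithms. Their agents share one transition law and interact only through a single global agent, and the analysis uses the empirical distribution of the agents' states. A version for graphon mean-field models is given in \cite{Anand26}. Theorem~\ref{t:upper} needs no symmetry or mean-field form, applies to every dependency graph, and comes with a lower bound for all local bases.

The sparse sampling algorithm of Kearns, Mansour and Ng \cite{Kearns02} estimates the value of one state with a number of simulator calls that is independent of the size of the state space. So polynomial-time online planning for fixed $\gamma$ and $\epsilon$ is not new. That algorithm does not return a representation of $V^*$, and its look-ahead tree is exponential in the horizon even on a ring.

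\subsection{Tools}

Fixing the transition noise in advance is the device of trajectory trees \cite{Kearns99} and of \textsc{Pegasus} \cite{Ng00}. Bounding a policy by the best action sequence in hindsight is the basic information relaxation \cite{Brown10}. The mixture representation follows Kalikow \cite{Kalikow90}, and inequality \eqref{e:osc} below is of the type introduced by Dobrushin \cite{Dobrushin70}. Our lower bound starts from Sherstov's theorem on DNF formulas \cite{Sherstov22} and uses Shamir's secret sharing \cite{Shamir79}. The link between secret sharing and approximate degree is studied in \cite{Bogdanov16}.

\section{Conclusions}\label{s:conc}

We have shown that the optimal value function of every fMDP is uniformly close to a factored function, and that value iteration on sampled factors finds such a function. The required scope is given by \eqref{e:headline}, up to a constant factor in $\epsilon$ and an arbitrarily small power of $\Xi$. For noisy dependencies, the behavior in the horizon changes at branching number one.

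The results have limits. A table over $s$ variables has $n^s$ entries, so the running time is exponential in the scope. Accuracy is measured relative to $R_{\max}$, so the bounds say little when the actions can affect only a vanishing share of the reward. We leave open the removal of $\delta$, the sharp lower bound when all domains are bounded, and the exact power of $\tau$ at $\kappa=1$.

\appendix

\section{Proofs}

\subsection{The upper bound (Theorem~\ref{t:upper})}\label{a:upper}

Scale the rewards so that $V_{\max}=1$, that is, $R_{\max}=1/\tau$. The choice of $T$ gives
\[
  5/6\le1-\gamma^T\le L\le1+\ln(3/\epsilon).
\]
For $t<T$ we have $\gamma^t>\epsilon/3$, so $36L^3\Xi\gamma^{2t}>4L^3\ln2>1$. Hence $N_t\le72L^3\Xi\gamma^{2t}$.

\emph{Scope.} If $V$ depends only on $\bx[S]$, then $P^aV$ depends only on $\bx[\Gamma(S)]$. So $\hat V_t$ depends only on $\bx[S_t]$. For $l\le N_0$ let $t(l)$ be the last $t<T$ with $N_t\ge l$. Then $S_0=\bigcup_l\Gamma^{t(l)}(Z_{j_l})$, and $l\,b_{t(l)}\le\max_{t<T}N_tb_t$. Therefore
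\[
  |S_0|\le\sum_{l\le N_0}b_{t(l)}\le(1+\ln N_0)\cdot72L^3\,\Xi\,\beta(\epsilon/3)=:s .
\]
Since $\Xi\ge\epsilon^{-2}\ln2>\ee$, both $L$ and $1+\ln N_0$ are $O(\ln\Xi)$. As $S_t\subseteq S_0$ and $N_0\le s$, one backup costs $O(|A|sn^{2s})$ operations.

\emph{Accuracy.} Each $R_{j_l}(\bx,a)/p_{j_l}$ has mean $R(\bx,a)$ and absolute value at most $1/\tau$. By (S1), case (i) of Lemma~\ref{l:sampling} applies with $V_T=0$ and
\[
  \sigma=\sum_{t<T}\frac{\gamma^t}{\tau\sqrt{N_t}}\le\frac{L}{6\sqrt{L^3\Xi}}=\frac1{6\sqrt{L\Xi}}.
\]
As $T\ln|A|=L\Xi\epsilon^2$, we obtain $\E|h_k(\bx)-V_0(\bx)|\le\epsilon/3$ for every $\bx$. Also $\maxnorm{V_0-V^*}\le\gamma^T\le\epsilon/3$.

The $h_k$ are independent and take values in $[-1,1]$. By Hoeffding's inequality and a union bound over the states, $\maxnorm{\tilde V-\E h_1}>\epsilon/3$ has probability at most $2n^m\ee^{-K\epsilon^2/18}\le\zeta$. Adding the three errors completes the proof. \qed

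\subsection{A maximum of averages with large approximate degree}\label{a:core}

We use the following result.

\begin{theorem}[Sherstov {\cite[Theorem 1.1]{Sherstov22}}]\label{t:sherstov}
For every $\delta'\in(0,1)$ there are $w\in\mathbb N$ and $c_0>0$ such that for each $\nu\ge1$ some DNF formula $\Phi:\{0,1\}^\nu\to\{0,1\}$, with at most $w$ literals per term, has $\scope(\Phi,1/3)\ge c_0\nu^{1-\delta'}$.
\end{theorem}

\begin{lemma}\label{l:core}
For every $\delta\in(0,1)$ there is a $c_1>0$ with the following property. Let $0<\eta\le c_1$, and let $M$ be an integer with $\ln M\ge c_1^{-1}\ln(1/\eta)$. Then there are functions $f_1,\dots,f_J:\{\pm1\}\times\{1,\dots,M\}\to[-1,1]$ such that
\begin{equation}\label{e:F}
  F(y):=\max_{\alpha\le M}\frac1J\sum_{j=1}^Jf_j(y_j,\alpha)
\end{equation}
satisfies $\scope(F,\eta)\ge c_1(\eta^{-2}\ln M)^{1-\delta}$.
\end{lemma}

We shall hide a formula with about $\eta^{-2}$ variables in $F$. Each variable is split into about $\ln M$ shares, and the shares are superposed with random signs to form the biases of the $y_j$. The maximizer $\alpha$ guesses a true term together with the shares of its variables.

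\begin{proof}
\emph{Step 1: parameters.} Take $w$ and $c_0$ from Theorem~\ref{t:sherstov} with $\delta'=\delta/2$. Put
\begin{gather*}
  \rho:=18w\eta,\qquad J:=\Bigl\lceil\frac{2\ln(2M)}{\eta^2}\Bigr\rceil,\qquad
  r:=\Bigl\lfloor\frac{\ln M}{4w\ln\ln M}\Bigr\rfloor,\\
  \nu:=\max\Bigl\{1,\Bigl\lfloor\frac1{2\rho^2\ln(10J/\eta)}\Bigr\rfloor\Bigr\}.
\end{gather*}
If $c_1$ is small enough, then $\rho\le1$, $r\ge1$ and $(2\nu)^w\le\eta^{-3w}\le M^{1/4}$. Choose a prime $q\in[2r,4r]$. Then $q\le\ln M$, so $q^{rw}\le M^{1/4}$.

Let $\Phi$ be the formula on $\nu$ variables given by Theorem~\ref{t:sherstov}. Repeating literals if necessary, write each term as a list of exactly $w$ conditions $u_{i_1}=v_1,\dots,u_{i_w}=v_w$. There are at most $(2\nu)^w$ terms.

\emph{Step 2: a family of functions.} A polynomial over $\F_q$ \emph{encodes} the bit $v$ if its degree is at most $r$ and its coefficient of degree $r$ is $v$. A \emph{certificate} consists of a term of $\Phi$ and polynomials $\psi_1,\dots,\psi_w$ that encode its bits $v_1,\dots,v_w$. There are at most $(2\nu)^wq^{rw}\le\sqrt M<M$ certificates. Identify them with distinct indices $\alpha\le M$, and call the remaining indices \emph{idle}.

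A \emph{label} is a pair $\ell=(e,g)$ with $e\in\F_q$ and $g:\{1,\dots,\nu\}\times\F_q\to\{\pm1\}$. Let $\mathcal L$ be the set of labels. For $y\in\{\pm1\}$ define
\[
  f(\ell,y,\alpha):=\begin{cases}
  \dfrac yw\displaystyle\sum_{k=1}^wg\bigl(i_k,\psi_k(e)\bigr)&\text{if $\alpha$ is a certificate,}\\[2mm]
  \rho-9\eta&\text{if $\alpha$ is idle.}\end{cases}
\]
For $\boldsymbol\ell=(\ell_1,\dots,\ell_J)\in\mathcal L^J$, let $F_{\boldsymbol\ell}$ be the function \eqref{e:F} with $f_j=f(\ell_j,\cdot,\cdot)$. Put $s:=\max_{\boldsymbol\ell}\scope(F_{\boldsymbol\ell},\eta)$. It suffices to bound $s$ from below. For each $\boldsymbol\ell$, fix a multilinear polynomial $Q_{\boldsymbol\ell}$ of degree at most $s$ that is within $\eta$ of $F_{\boldsymbol\ell}$ on $\{\pm1\}^J$. On this cube $|Q_{\boldsymbol\ell}|\le2$.

\emph{Step 3: planting an input.} Let $u\in\{0,1\}^\nu$, and let $\phi=(\phi_1,\dots,\phi_\nu)$, where $\phi_i$ encodes $u_i$. Define a signed measure of total mass $1$ on $\mathcal L\times\{\pm1\}$ by
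\[
  \mu_\phi(\ell,y):=\frac{1+y\,B_\phi(\ell)}{2|\mathcal L|},\qquad
  B_\phi(e,g):=\rho\sum_{i=1}^\nu g\bigl(i,\phi_i(e)\bigr).
\]
For a uniform label, the values of $g$ are independent uniform signs. So for a certificate $\alpha$,
\[
  \int f(\cdot,\cdot,\alpha)\,d\mu_\phi=\frac\rho w\sum_{k=1}^w\Pr_e\bigl[\psi_k(e)=\phi_{i_k}(e)\bigr]\le\rho .
\]
If $\Phi(u)=1$, some certificate attains $\rho$. If $\Phi(u)=0$, then every certificate has a $k$ for which $\psi_k-\phi_{i_k}$ has degree exactly $r$, and hence at most $r\le q/2$ roots. The integral is then at most $\rho-\rho/(2w)=\rho-9\eta$. Including the idle indices, we get
\begin{equation}\label{e:planted}
  \max_\alpha\int f(\cdot,\cdot,\alpha)\,d\mu_\phi=\rho-9\eta+9\eta\,\Phi(u).
\end{equation}

\emph{Step 4: the measure is almost positive.} The negative part of $\mu_\phi$ has mass $\chi=\E(\rho Y-1)_+$, where $Y$ is a sum of $\nu$ independent uniform signs. If $\nu=1$, then $\chi=0$. Otherwise $\lambda:=1/(\nu\rho^2)\ge2\ln(10J/\eta)\ge1$, and
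\[
  \chi\le\E\,\ee^{\lambda(\rho Y-1)}\le\ee^{-\lambda/2}\le\frac\eta{10J}.
\]
Let $\bar\mu_\phi$ be the positive part of $\mu_\phi$, normalized to a probability measure. Then
\[
  \|\mu_\phi-\bar\mu_\phi\|_1=2\chi,\qquad
  \|\mu_\phi^{\otimes J}-\bar\mu_\phi^{\otimes J}\|_1\le(1+2\chi)^J-1\le2\eta/5 .
\]
Define $G(\phi):=\int Q_{\boldsymbol\ell}(y)\,d\mu_\phi^{\otimes J}$. We pass from $G(\phi)$ to the left side of \eqref{e:planted} in four moves.
\begin{itemize}
\item Replacing $\mu_\phi^{\otimes J}$ by $\bar\mu_\phi^{\otimes J}$ changes the value by at most $4\eta/5$.
\item Replacing $Q_{\boldsymbol\ell}$ by $F_{\boldsymbol\ell}$ changes it by at most $\eta$.
\item Under $\bar\mu_\phi^{\otimes J}$, $F_{\boldsymbol\ell}(y)$ is a maximum of $M$ averages of $J$ independent terms in $[-1,1]$. By (S1) and (S3), replacing each average by its mean changes the value by at most $\sqrt{2\ln(2M)/J}\le\eta$.
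\item Replacing $\bar\mu_\phi$ by $\mu_\phi$ in these means changes it by at most $2\chi\le\eta/5$.
\end{itemize}
Altogether,
\begin{equation}\label{e:approx}
  \Bigl|\frac{G(\phi)-\rho+9\eta}{9\eta}-\Phi(u)\Bigr|\le\frac13 .
\end{equation}

\emph{Step 5: counting degrees.} Since $Q_{\boldsymbol\ell}$ is multilinear, summing over $y$ gives
\[
  G(\phi)=|\mathcal L|^{-J}\sum_{\boldsymbol\ell}Q_{\boldsymbol\ell}\bigl(B_\phi(\ell_1),\dots,B_\phi(\ell_J)\bigr).
\]
After expanding the products, $G$ is a sum of terms each of which depends on at most $s$ of the values $\phi_i(e)$.

Now choose the $\phi_i$ independently and uniformly among the encodings of the $u_i$. The values of $\phi_i$ at any $r$ distinct points are then independent and uniform, whatever $u_i$ is. So the expectation of a term can depend on $u_i$ only if the term involves at least $r+1$ values of $\phi_i$. Hence $\E[G(\phi)\mid u]$ is a polynomial in $u$ of degree at most $s/(r+1)$. By \eqref{e:approx} and Theorem~\ref{t:sherstov},
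\[
  s\ge c_0(r+1)\,\nu^{1-\delta/2}.
\]
Put $\Xi_0:=\eta^{-2}\ln M$. With constants depending only on $\delta$, we have $r+1=\Omega(\ln M/\ln\Xi_0)$ and $\nu=\Omega(\eta^{-2}/\ln\Xi_0)$. Thus $s=\Omega(\Xi_0^{1-\delta/2}/\ln^2\Xi_0)=\Omega(\Xi_0^{1-\delta})$. Decreasing $c_1$ if necessary finishes the proof.
\end{proof}

\subsection{The lower bound (Theorem~\ref{t:lower})}\label{a:lower}

\begin{lemma}\label{l:embed}
Fix a structure and $t\ge0$, and let $F$ have the form \eqref{e:F} with $M=|A|^{t+1}$. There is a deterministic fMDP on $J$ disjoint copies of the structure such that for all $\epsilon>0$,
\[
  \scope(V^*,\epsilon V_{\max})\ge b_t\cdot\scope(F,\epsilon/\gamma^t).
\]
\end{lemma}

\begin{proof}
Identify $\{1,\dots,M\}$ with $A^{t+1}$. Choose a reward scope $Z$ for which $B:=\Gamma^t(Z)$ has $b_t$ elements. The \emph{depth} of $i\in B$ is the least $d$ with $i\in\Gamma^d(Z)$. For each $i\in B\setminus Z$ choose a variable $\pi(i)$, of depth one less, with $i\in\Gamma_{\pi(i)}$.

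We describe copy $j$. Every variable holds a sign. In each step, every $i\in B\setminus Z$ hands its sign to $\pi(i)$. The new sign of a variable is the product of the signs it receives (the empty product is $1$), multiplied by its own old sign if it belongs to $Z$. Let $y_j$ be the product of the initial signs in $B$. From time $t$ on, the product of the signs in $Z$ equals $y_j$.

One variable of $Z$ also holds a word over $A$, to which the current action is appended until the length is $t+1$. The reward term on $Z$ is zero while the word is shorter than $t$. Otherwise it is $\frac{1-\gamma}Jf_j(y,\alpha)$. Here $y$ is the product of the current signs in $Z$, and $\alpha$ consists of the first $t+1$ letters of the word extended by the current action. All other reward terms are zero. These rules respect the structure, and $V_{\max}\le1$.

Restrict attention to states in which all words are empty and all signs outside the copies of $B$ equal $1$. From such a state, the return depends only on the first $t+1$ actions, and
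\[
  V^*=\gamma^tF(y_1,\dots,y_J).
\]
Suppose that $\tilde V\in\mathcal F_s$ is within $\epsilon V_{\max}\le\epsilon$ of $V^*$. Average it over uniformly random initial signs with prescribed products $y_1,\dots,y_J$. Any proper subset of the signs in one copy of $B$ is uniformly distributed, whatever $y_j$ is. So the average of a function of $s$ variables depends on at most $s/b_t$ of the $y_j$. Dividing by $\gamma^t$, we get $\scope(F,\epsilon/\gamma^t)\le s/b_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For part (b), apply Lemma~\ref{l:embed} with $J=1$ and $f_1(y,\alpha)=y$. No constant is within $\epsilon/\gamma^t<1$ of $F(y)=y$.

For part (a), let $c:=c_1/(2\ee^2)$ with $c_1$ from Lemma~\ref{l:core}. Let $t_0$ attain the maximum in $\beta(\epsilon/c)$, and put $t:=\max\{t_0,\lfloor\tau\rfloor-1\}$. Since $\gamma^{\tau-1}\ge1/\ee$, we have
\[
  \gamma^t\ge\gamma^{t_0}/\ee,\qquad t+1\ge\tau/2,\qquad b_t\ge b_{t_0}.
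\]
Put $\eta:=\epsilon/\gamma^t$ and $M:=|A|^{t+1}$. Then $\eta\le\ee c\le c_1$, and
\[
  \ln M\ge\frac{\tau\ln|A|}2\ge\frac{\ln(1/\epsilon)}{2c}\ge\frac{\ln(1/\eta)}{c_1}.
\]
Lemmas~\ref{l:core} and~\ref{l:embed} now give an fMDP with
\[
  \scope(V^*,\epsilon V_{\max})\ge c_1b_t\bigl(\gamma^{2t}\,\Xi/2\bigr)^{1-\delta}
  \ge c\,\gamma^{2t_0}b_{t_0}\,\Xi^{1-\delta}. \qedhere
\]
\end{proof}

\subsection{The threshold (Theorem~\ref{t:noisy})}\label{a:noisy}

\begin{proof}[Proof of parts (a) and (b)]
Scale the rewards so that $R_{\max}=1$, and let $p_j=\maxnorm{R_j}$.

\emph{Step 1: influences.} Let $\osc(V)$ be the row vector whose $i$th entry is the largest change in $V$ caused by changing variable $i$ alone. Define a row vector $u$ and a matrix $D$ by
\[
  u_i:=\sum_{j:\,i\in Z_j}p_j,\qquad D_{li}:=\sum_{e:\,i\in\Gamma_{l,e}}q_{l,e}.
\]
Then $\|u\|_1\le z$, and the row sums of $D$ are at most $\kappa$. If two states differ only in variable $i$, their transitions under a common action can be coupled so that variable $l$ differs with probability at most $D_{li}$. Hence, entrywise,
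\begin{equation}\label{e:osc}
  \osc(\mathcal TV)\le2u+\osc(V)D .
\end{equation}
We use the recursion \eqref{e:rec} with the following data.
\[
\begin{array}{c|ccccc}
 &T&V_T&c_T&\Lambda&\eta\\ \hline
\text{(a)}&\lceil\ln(16z/\epsilon)/(1-\kappa)\rceil&V^*&u\sum_{k\ge0}D^k&z/(1-\kappa)&\epsilon/(1-\kappa)\\
\text{(b)}&\lceil\tau\ln(8/\epsilon)\rceil&0&0&zT\kappa^T&\epsilon\tau
\end{array}
\]
Put $c_t:=u+c_{t+1}D$. In case (a) all $c_t$ are equal, and applying \eqref{e:osc} to value iteration started from zero gives $\osc(V^*)\le2c_T$. In both cases, therefore,
\[
  \osc(V_t)\le2c_t,\qquad\|c_t\|_1\le\Lambda\qquad(0\le t\le T).
\]
Also $\Lambda\ge1$ and $T\ge\eta$. Let $N:=\lceil768\,T^2\Lambda\eta^{-2}\ln|A|\rceil$. We shall prove that $\scope(V^*,\eta)\le2N\Lambda$, which gives both bounds.

\emph{Step 2: the random model.} For each $t<T$, draw $N$ reward indices $j$ from $p$, and let $\hat R_t$ be the mean of the corresponding functions $R_j/p_j$. For each variable $l$, draw
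\[
  N_{t,l}:=\max\{1,\lfloor Nc_{t+1}(l)\rfloor\}\ge Nc_{t+1}(l)/2
\]
indices $e$ from $q_{l,\cdot}$, and let $\hat P_{t,l}$ be the mean of the corresponding kernels $P_{l,e}$. All draws are independent. Put $\hat P_t:=\prod_l\hat P_{t,l}$.

We have $\E\hat R_t=R$ and $\E\hat P_t=P$, so $\xi_t(\bx,a)$ is centered. One reward draw can change it by at most $2/N$, and one draw for variable $l$ by at most $2c_{t+1}(l)/N_{t,l}$. By (S1) we may take
\[
  \sigma_t^2=\frac1N+\sum_l\frac{c_{t+1}(l)^2}{N_{t,l}}\le\frac{3\Lambda}N .
\]
Case (ii) of Lemma~\ref{l:sampling} gives, for every $\bx$,
\begin{equation}\label{e:err}
  \E|\hat V_0(\bx)-V_0(\bx)|\le2T\sqrt{3\Lambda\ln|A|/N}\le\eta/8 .
\end{equation}

\emph{Step 3: few variables are used.} Let $S_T:=\emptyset$. Let $S_t$ be the union of the sets $Z_j$ drawn at time $t$ and the sets $\Gamma_{l,e}$ drawn at time $t$ for the variables $l\in S_{t+1}$. We show by backward induction that $\Pr[i\in S_t]\le Nc_t(i)$. The induction hypothesis gives
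\[
  \Pr[l\in S_{t+1}]\,N_{t,l}\le\min\{1,Nc_{t+1}(l)\}\max\{1,Nc_{t+1}(l)\}=Nc_{t+1}(l).
\]
The set $S_{t+1}$ is independent of the draws at time $t$, so a union bound gives
\[
  \Pr[i\in S_t]\le Nu_i+\sum_lNc_{t+1}(l)D_{li}=Nc_t(i).
\]
In particular, $\E|S_0|\le N\Lambda$.

\emph{Step 4: conclusion.} Let $h$ be obtained from $\hat V_0$ by setting all variables outside $S_0$ to fixed default values. In case (b) we have $h=\hat V_0$ and $\maxnorm{V_0-V^*}\le\tau\gamma^T\le\eta/8$.

In case (a) we have $V_0=V^*$. Let $\hat u_t$ and $\hat D_t$ be the analogues of $u$ and $D$ for the sampled model at time $t$. Iterating \eqref{e:osc} in that model gives
\[
  \osc(\hat V_0)\le2\sum_{t<T}\hat u_t\hat D_{t-1}\cdots\hat D_0+2c_T\hat D_{T-1}\cdots\hat D_0 .
\]
The first sum vanishes outside $S_0$. The $\hat D_t$ are independent with mean $D$, so
\[
  \E\maxnorm{h-\hat V_0}\le2\|c_TD^T\|_1\le2\Lambda\kappa^T\le\eta/8 .
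\]

In both cases \eqref{e:err} yields $\E|h(\bx)-V^*(\bx)|\le\eta/4$ for every $\bx$. The event $|S_0|\le2N\Lambda$ has probability at least $1/2$. The conditional expectation of $h$ given this event is a sum of functions of at most $2N\Lambda$ variables, and it is within $\eta/2$ of $V^*$ in every state.
\end{proof}

\begin{proof}[Proof of part (c)]
Place $\{0,1\}$-valued variables on a complete binary tree of height $t:=\lfloor\tau\rfloor-1$. The leaves keep their values. An inner node copies its first child with probability $1-\lambda$, and takes the product of its two children with probability $\lambda$. The reward is $1-\gamma$ times the value of the root, and the actions have no effect. The branching number is at most $1+\lambda$, and $V_{\max}=1$.

Start the inner nodes at $0$, and let the leaves be independent with mean $p$. Put $\varphi(p):=p-\lambda p(1-p)$. By induction, a node of height $k$ is $0$ before time $k$, and from then on its mean is the $k$-fold iterate $\varphi^k(p)$. So the mean of $V^*$ over the initial state is $\gamma^t\varphi^t(p)$.

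We have $\varphi^t(1)=1$. An application of $\varphi$ never increases $p$, and it multiplies $1-p$ by at least $1+\lambda/2$ as long as $p\ge1/2$. Hence $\varphi^t(1-\chi)\le1/2$ for $\chi:=(1+\lambda/2)^{-t}$.

Suppose that $\tilde V\in\mathcal F_s$ is within $1/20$ of $V^*$. Its mean over the initial state is a polynomial $Q(p)$ of degree at most $s$, with $|Q|\le2$ on $[0,1]$. Since $\gamma^t\ge1/\ee$,
\[
  Q(1)-Q(1-\chi)\ge\frac1{2\ee}-\frac1{10}>\frac1{12}.
\]
Markov's inequality for polynomials gives $|Q'|\le4s^2$ on $[0,1]$. Thus $s^2\ge1/(48\chi)$, and the claim follows from $t\ge\tau-2$.
\end{proof}

\end{document}
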